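# Jordan barriers for the infinity norm cone: an explicit construction and a smoothness obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract:** The third derivative of a logarithmically homogeneous self-concordant barrier defines a commutative algebra wherever it exists. We call the barrier *Jordan* if this is a Jordan algebra almost everywhere, and we ask whether the infinity norm cone in $\mathbb R^n$, $n\ge3$, has such a barrier. First, we construct one in closed form, with parameter $4n-6$. It is of class $C^2$ with a locally Lipschitz Hessian, its conjugate is a closed-form barrier for the $\ell_1$ norm cone, and its Hessian metric is isometric to Euclidean space. Then, we prove that it cannot be replaced by a $C^3$ barrier: a polyhedral cone with a $C^3$ Jordan barrier is simplicial, and so is any proper cone with a $C^3$ barrier whose algebras are associative. Finally, we show that a proper cone has a $C^5$ Jordan barrier if and only if it is symmetric.

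**Keywords:** Jordan algebras, Infinity norm cone, Self-concordant barriers, Symmetric cones, Hessian metrics

**AMS Subject classification:** 17C50, 52A20, 53A15, 90C25, 90C51

## 1. Introduction

This paper asks how much of the Jordan algebraic calculus of symmetric cones is available on the infinity norm cone and its dual,
$$\mathcal I^n\triangleq\{(x_0;\bar x)\in\mathbb R\times\mathbb R^{n-1}: x_0\ge\|\bar x\|_\infty\},\qquad \mathcal C_1^n\triangleq\{(s_0;\bar s): s_0\ge\|\bar s\|_1\}.$$
For $n\ge 3$, neither cone is symmetric.

Alzalg and Tamsaouete [1] study two-stage stochastic programs over $\mathcal I^n$ using the barrier $\ell(x)=-\sum_i\ln(x_0^2-x_i^2)$ and the Jordan product
$$u\,\Box\,v=\Big(u_0v_0+\tfrac{1}{n-1}\bar u^{\mathsf T}\bar v;\ u_0\bar v+v_0\bar u\Big).$$
These two objects are linked as follows. Any barrier $F$ defines a product $\circ$ at an interior point $x$ by
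$$F''(x)[u\circ v,z]=-\tfrac12F'''(x)[u,v,z]\quad\text{for all }z,\tag{1}$$
and $\Box$ is the product of $\ell$ at $e=(1;0)$.

The link does not extend to the whole cone. The squares of $\Box$ fill the circular cone $\sqrt{n-1}\,x_0\ge\|\bar x\|_2$. Moreover, the inverse defined in [1] through the gradient of $\ell$ gives $x\,\Box\,x^{-1}=(1;-\frac1{12};0)\neq e$ at $x=(2;1;0)$. This suggests our question:

*Does $\mathcal I^n$ have a barrier whose product (1) is Jordan throughout the cone?*

Hildebrand [11] proved that if $F'''$ is parallel for the Hessian metric, then (1) is Jordan and $F$ is locally a standard barrier of a symmetric cone. The pointwise Jordan condition is much weaker. For example, every barrier on $\mathbb R^2_+$ satisfies it. Ferapontov [8] identified flat centroaffine hypersurfaces, which correspond to associative products, with solutions of the WDVV equations, so local examples abound. Flat Hessian metrics of norms, whose level surfaces are compact, are treated in [20].

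On $\mathcal I^n$, Güler's barrier [9] has the optimal parameter $n$ (see [10]). Kapelevich, Andersen and Vielma [12] evaluate the gradient of its conjugate by numerical root-finding. Nesterov and Todd [14] related Hessian distances to the complexity of interior-point methods. Bernig [3] and Vernicos [19] showed that the Hilbert geometry of a polytope is bi-Lipschitz to Euclidean space, and our use of a barycentric subdivision follows [19].

We will see that the answer depends on smoothness. The cone $\mathcal I^n$ has an explicit barrier with a locally Lipschitz Hessian whose product is Jordan off finitely many hyperplanes. Its Hessian metric is exactly Euclidean. For $n\ge3$, no $C^3$ barrier on $\mathcal I^n$ has a product that is everywhere Jordan. In class $C^5$, the pointwise Jordan condition forces any proper cone to be symmetric, with no parallelism assumed. The main difficulty is the associative case, where the obstruction is global.

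Section 2 fixes the definitions. Section 3 develops a spectral decomposition, and Section 4 builds the barrier from it. Section 5 states the rigidity theorems and proves the associative one. Section 6 concludes. The nonassociative cases are proved in Appendix A.

## 2. The algebra associated with a barrier

Let $\mathcal K\subset\mathbb R^n$ be a proper (closed, convex, pointed and solid) cone with interior $\Omega$. We write $u\preceq v$ for $v-u\in\mathcal K$. The cone is *simplicial* if it is linearly isomorphic to $\mathbb R^n_+$. It is *symmetric* if it is linearly isomorphic to the cone of squares of a Euclidean Jordan algebra.

**Definition 1.** A *$\nu$-barrier* on $\mathcal K$ is a $C^2$ function $F:\Omega\to\mathbb R$ with a positive definite, locally Lipschitz Hessian, such that $F\to+\infty$ at each boundary point, $F(tx)=F(x)-\nu\ln t$ for $t>0$, and
$$|F'''(x)[h,h,h]|\le2\,(F''(x)[h,h])^{3/2}\quad\text{for almost every }x\text{ and all }h.\tag{2}$$

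For $F\in C^3$ this is the definition of [13]. In general, integrating (2) along segments gives the usual comparison of Hessians on Dikin ellipsoids, on which Renegar [15] bases the interior-point theory of $C^2$ barriers.

**Definition 2.** A barrier is *Jordan* (respectively, *associative*) if the product (1) is Jordan (respectively, associative) for almost every $x$.

Associative barriers are Jordan. For $F\in C^3$, "almost every" means "every" by continuity.

For the rest of this section let $F\in C^3$. Write $g=F''$, $\|h\|_x=g_x(h,h)^{1/2}$ and $L_uv=u\circ v$. Each $L_u$ is self-adjoint for $g$. The following facts are standard [13, 15]:
$$x\circ u=u,\qquad g(x,\cdot)=-F'(x),\qquad g(x,x)=\nu\ge1,\qquad\|L_u\|\le\|u\|_x,\tag{3}$$
$$\{v:\|v-x\|_x\le1\}\subseteq\mathcal K\subseteq\{v:\|v\|_x\le g_x(x,v)\}.\tag{4}$$
Put $|h|_x=\min\{t:-tx\preceq h\preceq tx\}$. The first inclusion in (4), and the second applied to $tx\pm h$, give
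$$|h|_x\le\|h\|_x\le\nu|h|_x.\tag{5}$$
It follows that $(\Omega,g)$ is complete. Integrating (5) along a segment gives
$$x/r\preceq x'\preceq rx\quad\Longrightarrow\quad\operatorname{dist}_g(x,x')\le r\nu.\tag{6}$$

Let $D$ denote ordinary differentiation. As a matrix-valued one-form, $L=-\frac12g^{-1}dg$. For $F\in C^4$ we therefore have $dL=2L\wedge L$, and
$$\text{the connection }D+(p-1)L\text{ has curvature }(p^2-1)[L_u,L_v].\tag{7}$$
For $p=0$ this is the Levi-Civita connection $\nabla$. It satisfies $\nabla x=0$ and $R(u,v)=-[L_u,L_v]$.

## 3. The spectral structure of the cone

In this section, we construct a piecewise linear replacement for the arrow-shaped matrix of [1]. Let $\mathcal K$ be polyhedral, let $e\in\Omega$, and fix an inner product $\langle\cdot,\cdot\rangle$. For a face $\Phi$, let $P_\Phi$ be the orthogonal projection onto its span, and put $c_\Phi=P_\Phi e$.

**Definition 3.** The cone is *well-centered* if $c_\Phi$ lies in the relative interior of $\Phi$ for every face $\Phi$.

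Assume this holds. For a complete flag of faces $\mathcal K=\Phi_0\supset\Phi_1\supset\dots\supset\Phi_n=\{0\}$, put
$$P_j\triangleq P_{\Phi_{j-1}}-P_{\Phi_j},\qquad e_j\triangleq P_je=c_{\Phi_{j-1}}-c_{\Phi_j},\qquad w_j\triangleq\langle e_j,e_j\rangle .$$
Distinct faces have disjoint relative interiors, so $e_j\ne0$. Hence the $e_j$ form an orthogonal basis with sum $e$, and $P_j$ is the projection onto $\mathbb Re_j$. The *chamber* of the flag consists of the vectors
$$x=\sum_{j=1}^n\lambda_je_j=\lambda_1e+\sum_{j=1}^{n-1}(\lambda_{j+1}-\lambda_j)\,c_{\Phi_j},\qquad\lambda_1\le\dots\le\lambda_n.\tag{8}$$
We call (8) a *spectral decomposition* of $x$.

**Lemma 1.** *The chambers of a well-centered cone cover $\mathbb R^n$. The operator $M_x\triangleq\sum_j\lambda_jP_j$ does not depend on the chamber containing $x$, and it is continuous and piecewise linear in $x$. Moreover, $x\in\Omega$ if and only if $\lambda_1>0$.*

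**Proof.** Every $x$ has a unique expression $x=te+\sum_\Phi t_\Phi c_\Phi$, where $\Phi$ runs over a possibly empty chain of nonzero proper faces and $t_\Phi>0$. Indeed, $t$ must be the largest number with $x-te\in\mathcal K$. If $x-te\ne0$, the largest face in the chain must be the face $\Phi$ that has $x-te$ in its relative interior. Repeating this step in $\Phi$, with $c_\Phi$ in place of $e$, proves existence and uniqueness.

Completing the chain to a flag gives (8). For every such flag, $\lambda_1=t$ and $M_x=tI+\sum_\Phi t_\Phi P_\Phi$. Finally, $M_x$ is linear on each of finitely many closed chambers, so it is continuous. □

For $x\in\Omega$ we define $x^{-1}\triangleq\sum_j\lambda_j^{-1}e_j$. Then $M_xe=x$ and $M_xx^{-1}=e$ at every point of $\Omega$.

## 4. The Jordan barrier associated with the cone

In the next theorem, gradients, Hessians and duality refer to $\langle\cdot,\cdot\rangle$.

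**Theorem 1.** *Let $\mathcal K$ be a well-centered polyhedral cone, with the inner product scaled so that all $w_j\ge1$ for all flags. Put $\nu=\langle e,e\rangle$ and*
$$F(x)\triangleq-\langle e,\ln(M_x)e\rangle=-\sum_jw_j\ln\lambda_j.$$

1. *$F$ is an associative $\nu$-barrier, with gradient $-x^{-1}$ and Hessian $M_x^{-2}$ at every $x\in\Omega$.*
2. *The conjugate $F_*(s)=\sup_x\{-\langle s,x\rangle-F(x)\}$ equals $-\nu-\langle e,\ln(-M_{-s})e\rangle$ and is an associative $\nu$-barrier on $\mathcal K^*$.*
3. *The map $x\mapsto\ln(M_x)e$ is an isometry from $(\Omega,F'')$ onto $(\mathbb R^n,\langle\cdot,\cdot\rangle)$.*

**Proof.** On a chamber, $\lambda_j=\langle e_j,x\rangle/w_j$. There $F$ is the restriction of a smooth function with gradient $-M_x^{-1}e$ and Hessian $\sum_j\lambda_j^{-2}P_j=M_x^{-2}$. By Lemma 1 these expressions agree wherever chambers meet. Thus $F$ is $C^2$, and its Hessian is positive definite and locally Lipschitz. Homogeneity follows from $\sum_jw_j=\nu$, and $F\to\infty$ at the boundary because $\lambda_1\to0$.

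Inside a chamber, write $h=\sum_jq_j\lambda_je_j$. Since $w_j\ge1$,
$$|F'''[h,h,h]|=2\Big|\sum_jw_jq_j^3\Big|\le2\max_j|q_j|\sum_jw_jq_j^2\le2\Big(\sum_jw_jq_j^2\Big)^{3/2},$$
which is (2). The product there is $e_i\circ e_j=\delta_{ij}e_j/\lambda_j$, which is associative. This proves item 1.

For item 2, decompose $-s$ in a chamber, so that $s=\sum_j\sigma_je_j$ with $\sigma_1\ge\dots\ge\sigma_n$. If $s\in\operatorname{int}\mathcal K^*$, then $w_n\sigma_n=\langle s,c_{\Phi_{n-1}}\rangle>0$. Whenever $\sigma_n>0$, the point $x=\sum_j\sigma_j^{-1}e_j$ lies in the same chamber and in $\Omega$, and $x^{-1}=s$. So the supremum is attained at $x$ and equals $-\nu-\sum_jw_j\ln\sigma_j$.

A finite supremum forces $s\in\mathcal K^*$. Hence the open set $\{\sigma_n>0\}$ equals $\operatorname{int}\mathcal K^*$. The proof of item 1 now applies with $-M_{-s}$ in place of $M_x$.

The map in item 3 is $\sum_j\lambda_je_j\mapsto\sum_j(\ln\lambda_j)e_j$. It respects the chambers and has inverse $y\mapsto\exp(M_y)e$. Its derivative is $M_x^{-1}$, and $\langle M_x^{-1}h,M_x^{-1}h\rangle=F''(x)[h,h]$. □

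We now specialize to $\mathcal I^n$. Put $d=n-1$. Let $z_1\ge\dots\ge z_d$ be the sorted absolute values of the entries of $\bar x$, put $z_n=0$, and define
$$\theta_j(\bar x)\triangleq z_j-\frac1d\sum_{i<j}(z_i-z_j),\qquad j=1,\dots,n.$$
Note that $\theta_1=\|\bar x\|_\infty$ and $\theta_n=-\|\bar x\|_1/d$.

**Theorem 2.** *Let $n\ge2$ and $\nu=4n-6$. Let $w_j=\frac{2d(2d-1)}{(d+j-1)(d+j)}$ for $j\le d$, and $w_n=2d-1$. Then*
$$F(x)=-\sum_{j=1}^nw_j\ln\big(x_0-\theta_j(\bar x)\big),\qquad F_*(s)=-\sum_{j=1}^nw_j\ln\big(s_0+d\,\theta_j(\bar s)\big)+\nu\ln\nu-\nu$$
*are associative $\nu$-barriers, in the sense of Definitions 1 and 2, on $\mathcal I^n$ and $\mathcal C_1^n$ respectively. They are conjugate for the pairing $s^{\mathsf T}x$, and $(\operatorname{int}\mathcal I^n,F'')$ is isometric to Euclidean space.*

**Proof.** Take $e=(1;0)$ and $\langle x,y\rangle=\frac\nu d(d\,x_0y_0+\bar x^{\mathsf T}\bar y)$, a multiple of the inner product of [1].

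A nonzero face is given by a vector $\epsilon\in\{0,\pm1\}^d$ and the equations $x_i=\epsilon_ix_0$ on the support of $\epsilon$. If the support has size $k$, then
$$c_\Phi=\frac d{d+k}(1;\epsilon),\qquad\langle c_\Phi,c_\Phi\rangle=\frac{2d(2d-1)}{d+k}.$$
So the cone is well-centered. Successive differences of these squared lengths give the stated weights, the smallest of which is $w_d=1$.

Let $\epsilon^k$ carry the signs of the $k$ entries of $\bar x$ that are largest in absolute value, with sign $+1$ for a zero entry. Then
$$x=(x_0-z_1)e+\sum_{k=1}^d(z_k-z_{k+1})(1;\epsilon^k).$$
Comparison with (8) gives $\lambda_1=x_0-\theta_1$ and $\lambda_{k+1}-\lambda_k=\frac{d+k}d(z_k-z_{k+1})=\theta_k-\theta_{k+1}$. Hence $\lambda_j=x_0-\theta_j$.

Finally, $s^{\mathsf T}x=\langle y,x\rangle$ for $y=\nu^{-1}(s_0;d\bar s)$, and $-M_{-y}$ has the eigenvalues $(s_0+d\,\theta_j(\bar s))/\nu$. The result follows from Theorem 1. □

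**Example 1.** For $n=3$, the barrier is
$$F(x)=-2\ln(x_0-z_1)-\ln\big(x_0+\tfrac12z_1-\tfrac32z_2\big)-3\ln\big(x_0+\tfrac12z_1+\tfrac12z_2\big).$$
The kinks of the three terms cancel through second order.

## 5. The rigidity of smooth Jordan barriers

The third derivative of the barrier in Theorem 2 jumps between chambers when $n\ge3$. In this section, we show that some discontinuity is unavoidable.

**Theorem 3.** *A proper cone with an associative barrier of class $C^3$ is simplicial.*

The proof uses three lemmas. We deform the cone through a family of "powers" $\mathcal K_p$ and follow a point at which $\mathcal K_p$ does not look simplicial. As $p\to\infty$, this point converges to a discontinuity of $F'''$.

The deformation comes from the pencil of flat connections familiar from Frobenius manifolds [6]. The convexity statement below is a $C^3$ version, for our setting, of a theorem on complete Hessian manifolds [17].

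**Lemma 2.** *Let $F$ be an associative $\nu$-barrier of class $C^3$. For $p\ge0$ there are $C^1$ maps $\Psi_p:\Omega\to GL_n$ with $D_u\Psi_p=(p-1)\Psi_pL_u$ such that the following hold.*

1. *$\Psi_0$ is the derivative of an isometry $y$ from $(\Omega,g)$ onto Euclidean $\mathbb R^n$, and $e\triangleq\Psi_0(x)x$ is constant.*
2. *For $p>0$, the map $\phi_p(x)\triangleq\Psi_p(x)x$ is a diffeomorphism from $\Omega$ onto the interior of a proper cone $\mathcal K_p$. The function $F_p\triangleq pF(\phi_p^{-1}(\cdot))$ is a $C^3$ $\nu$-barrier on $\mathcal K_p$, and $\phi_p$ multiplies Hessian distances by $p$.*

**Proof.** Associativity means that the $L_u$ commute. Mollify $F$ on a compact subset of $\Omega$. The connections in (7) then converge uniformly, and their curvatures tend uniformly to zero. So the limiting connection has trivial holonomy around triangles, and solving the equation along segments defines $\Psi_p$.

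Both $g$ and $\Psi_0^{\mathsf T}\Psi_0$ solve $D_uH=-L_u^{\mathsf T}H-HL_u$, so we may normalize $\Psi_0$ to make them equal. Since $(D_u\Psi_0)v$ is symmetric in $u,v$, the map $\Psi_0$ is the derivative of a local isometry $y$. Completeness makes $y$ a covering of $\mathbb R^n$, hence a bijection. Also $D_u(\Psi_px)=p\Psi_pu$ for every $p$. The case $p=0$ finishes item 1.

For $p>0$, the same identity shows that $\phi_p$ is a $C^2$ local diffeomorphism with $\phi_p(tx)=t^p\phi_p(x)$. A constant vector $h$ pulls back to the field $u=(p\Psi_p)^{-1}h$, which satisfies $D_vu=(1-p)\,v\circ u$. Using (3), we find for each local branch of $F_p$
$$F_p'[h]=-p\,g(x,u),\qquad F_p''[h,h]=p^2g(u,u),\qquad F_p'''[h,h,h]=p^3F'''[u,u,u].$$
These give all the local assertions.

For the global ones, fix $x$ and put $a=\phi_p(x)$. Let $U$ be the set of $b$ for which the segment $[a,b]$ lifts through $\phi_p$ to a path starting at $x$. The set $U$ is open and star-shaped, and the lifts define a $C^2$ right inverse $\sigma:U\to\Omega$ of $\phi_p$. Put $f(b)=pF(\sigma(b))$. We claim:

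(∗) *If $[a,b)\subset U$ and $b\notin U$, then $f\to\infty$ along $[a,b)$.*

Parametrize the segment by $t\in[0,1)$. By (2), $f''(t)^{-1/2}$ is 1-Lipschitz, so it has a limit at $1$. If the limit were positive, the lift would have finite length, and completeness would give $b\in U$. So the limit is zero. Then $f''(t)\ge(1-t)^{-2}$, which proves (∗).

Let $b_0,b_1\in U$. Let $\Delta_s$ be the triangle $ab_0b_1$ shrunk towards $a$ by the factor $s\in[0,1]$. The set of $s$ with $\Delta_s\subset U$ is open and contains $0$. On such triangles $f\le\max\{f(a),f(b_0),f(b_1)\}$ by convexity, so (∗) shows that this set is also closed. Hence $U$ is convex.

By (∗) and [16, Theorem 7.5], $f\to\infty$ at every boundary point of $U$. If $\sigma(b_k)\to x'\in\Omega$, then $b_k\to\phi_p(x')$ with $f(b_k)$ bounded, and so $x'\in\sigma(U)$. Thus $\sigma(U)$ is both open and closed in $\Omega$, and $\phi_p$ is a diffeomorphism onto $U$.

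By homogeneity, $U$ is a cone. It contains no line. Indeed, on a line the inequality $(f')^2\le\nu f''$ would make $\exp(-f/\nu)$ concave and positive, hence constant, contrary to $f''>0$. □

From now on we use $y$ as the coordinate on $\Omega$, and $|\cdot|$ is the Euclidean norm. Let $\Lambda_z(y)$ be multiplication by $z$ in this coordinate. It is symmetric and continuous in $y$, and it satisfies $\Lambda_ze=z$ and $\|\Lambda_z\|\le|z|$.

The matrix $G_p=\Psi_p\Psi_0^{-1}$ has derivative $pG_p\Lambda_z$ in the direction $z$, and $\phi_p=G_pe$. Define
$$\mathcal K_{p,y}\triangleq G_p(y)^{-1}\mathcal K_p,\qquad E_{p,y}(z)\triangleq G_p(y)^{-1}\phi_p(y+z/p).$$
Then
$$E_{p,y}(z)=X(1)e,\quad\text{where }X'(t)=X(t)\Lambda_z(y+tz/p),\ X(0)=I.\tag{9}$$
By Lemma 2, $E_{p,y}$ is an isometry from Euclidean space onto $\operatorname{int}\mathcal K_{p,y}$ with the metric of a $\nu$-barrier. Since $E_{p,y}(0)=e$ and $E_{p,y}'(0)=I$, the inclusions (4) give
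$$\{v:|v-e|\le1\}\subseteq\mathcal K_{p,y}\subseteq\{v:|v|\le e^{\mathsf T}v\}.\tag{10}$$
Call a proper cone *normalized* if it satisfies (10), and call its section $e^{\mathsf T}v=\nu$ its *base*. Two normalized cones are *$s$-close* if each point of either base is within distance $s$ of the other cone.

**Lemma 3.** *Let $s>0$.*

1. *There is $q>1$ such that $\mathcal K_{p,y}$ and $\mathcal K_{qp,y}$ are $s$-close for all $p>0$ and all $y$.*
2. *If $p_k\to\infty$ and $y_k\to y_*$, then for large $k$ the cone $\mathcal K_{p_k,y_k}$ is $s$-close to a normalized simplicial cone.*

**Proof.** Let $v$ lie in the base of $\mathcal K_{p,y}$, and let $0<t<1$. The point $v_t=(1-t)v+te$ satisfies $|v_t-v|\le2\nu t$, and $te\preceq v_t\preceq\nu e$ in the order of that cone. By (6), there is therefore $r=r(s,\nu)$ such that every point of the base is within $s/2$ of some $E_{p,y}(z)$ with $|z|\le r$.

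The point $E_{qp,y}(qz)$ is obtained from (9) by multiplying the coefficient matrix by $q$. Variation of constants gives
$$|E_{qp,y}(qz)-E_{p,y}(z)|\le\sqrt\nu\,(q-1)|z|\exp(q|z|).$$
For $q$ near $1$ this is at most $s/2$ on $|z|\le r$, which proves item 1.

In item 2, the continuity of $\Lambda$ and (9) give $E_{p_k,y_k}(z)\to\exp(\Lambda_z(y_*))e$ uniformly on $|z|\le r$. The commuting symmetric matrices $\Lambda_z(y_*)$ are simultaneously diagonalizable. So the algebra at $y_*$ has an orthogonal basis of idempotents $f_i$ with sum $e$, and $|f_i|\ge\|\Lambda_{f_i}\|=1$.

The limit map is thus $\sum z_if_i\mapsto\sum\exp(z_i)f_i$. It is an isometry onto the interior of the normalized simplicial cone $\{\sum\xi_if_i:\xi\ge0\}$ with the $\nu$-barrier $-\sum|f_i|^2\ln\xi_i$. The first paragraph applies to this cone too, and item 2 follows. □

Next, we measure how simplicial a cone looks from one of its points.

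**Definition 4.** An *$\varepsilon$-frame* of $\mathcal K$ at $x\in\Omega$ consists of linear forms $a_1,\dots,a_n\in\mathcal K^*$ and vectors $b_1,\dots,b_n\in\mathcal K$ with $a_j(b_j)>0$ and
$$\frac{a_i(b_j)}{a_i(x)}\le\varepsilon\,\frac{a_j(b_j)}{a_j(x)}\qquad(i\ne j).$$

A frame is *scaled at $x$* if $a_j(x)=a_j(b_j)=1$ for all $j$, which can always be arranged. Let $A$ have rows $a_i$ and let $B$ have columns $b_j$. For a scaled frame, $Ax=\mathbf 1$, and $AB$ has unit diagonal and off-diagonal entries in $[0,\varepsilon]$.

**Lemma 4.** *There is $\varepsilon_0=\varepsilon_0(n)>0$ such that the following hold for every proper cone $\mathcal K\subset\mathbb R^n$ and $0<\varepsilon\le\varepsilon_0$.*

1. *If $\mathcal K$ has an $\varepsilon$-frame at every $x'$ with $x/20\preceq x'\preceq20x$, then it has an $(\varepsilon/4)$-frame at $x$.*
2. *If $\mathcal K$ has an $\varepsilon$-frame at every interior point, then it is simplicial.*

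**Proof.** All implied constants depend only on $n$. Take a scaled $\varepsilon$-frame $(A,B)$ at $x$, and choose coordinates with $A=I$. Then $x=\mathbf 1$, $B=I+O(\varepsilon)$ and $B\mathbb R^n_+\subseteq\mathcal K\subseteq\mathbb R^n_+$.

We first show that every scaled $400\varepsilon$-frame $(A',B')$ at $x$ can be renumbered so that
$$A'=I+O(\varepsilon),\qquad B'=I+O(\varepsilon).\tag{11}$$
The nonnegative matrices $A'B$ and $B'$ map $B^{-1}\mathbf 1$ and $(A'B')^{-1}\mathbf 1$, respectively, to $\mathbf 1$. Both of these vectors are $\mathbf 1+O(\varepsilon)$. Hence $A'$ and $B'$ are within $O(\varepsilon)$ of row-stochastic matrices $P$ and $Q$, and $PQ=I+O(\varepsilon)$.

Since $(PQ)_{jj}$ is an average of column $j$ of $Q$, each column of $Q$ has an entry $1-O(\varepsilon)$. These entries lie in distinct rows. So $Q$ is within $O(\varepsilon)$ of a permutation matrix, and (11) follows.

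Let $x^{i-}$ be $\mathbf 1$ with entry $i$ changed to $1/10$, and let $x^{j+}$ be $\mathbf 1$ with entry $j$ changed to $10$. Since $B\mathbb R^n_+\subseteq\mathcal K$, these points lie between $x/20$ and $20x$ when $\varepsilon$ is small. Choose an $\varepsilon$-frame at each of them. Each is a $400\varepsilon$-frame at $x$. Scale it at $x$ and renumber it to satisfy (11).

Fix $i\ne j$. Let $(A',B')$ be the frame from $x^{i-}$ and $(A'',B'')$ the frame from $x^{j+}$. Definition 4 at these two points, together with (11), gives
$$(A'B')_{ij}\le\varepsilon/10+O(\varepsilon^2),\qquad(A''B'')_{ij}\le\varepsilon/10+O(\varepsilon^2).$$
Now
$$A'B''+A''B'=A'B'+A''B''-(A'-A'')(B'-B''),$$
and $A''B'$ is entrywise nonnegative. Therefore $(A'B'')_{ij}\le\varepsilon/5+O(\varepsilon^2)$.

For each $i$, take $a_i$ from the frame at $x^{i-}$. For each $j$, take $b_j$ from the frame at $x^{j+}$. By (11), $a_j(b_j)=1+O(\varepsilon)$. So these form an $(\varepsilon/4)$-frame at $x$, which proves item 1.

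Under the hypothesis of item 2, repeated use of item 1 gives $4^{-k}\varepsilon$-frames everywhere, for every $k$. At a fixed point the scaled frames are bounded by (11), so a subsequence converges to a frame with $AB=I$. Then $B\mathbb R^n_+\subseteq\mathcal K\subseteq\{v:Av\ge0\}=B\mathbb R^n_+$. □

**Proof of Theorem 3.** Fix $\varepsilon\le\varepsilon_0$ so small that $(AB)^{-1}\mathbf 1\ge\frac12\mathbf 1$ for all scaled $\varepsilon$-frames.

Suppose a normalized cone has a scaled $(\varepsilon/4)$-frame at $e$. By (10), $|a_i|\le1$. Since $e=B(AB)^{-1}\mathbf 1$, we also have $e^{\mathsf T}b_j\le2\nu$. If another normalized cone is $s$-close to this one, then by (10) it contains the vectors $b_j+2se$, and its dual contains the forms $a_i+(s/\nu)e^{\mathsf T}$. For small $s=s(\varepsilon,\nu)$, these form an $\varepsilon$-frame of that cone at $e$. Fix such an $s$, and take $q$ from Lemma 3.

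Call $(p,y)$ *bad* if $\mathcal K_{p,y}$ has no $\varepsilon$-frame at $e$. Equivalently, $\mathcal K_p$ has none at $\phi_p(y)$. If $(p,y)$ is bad, then by the choice of $s$ and $q$ the cone $\mathcal K_{qp}$ has no $(\varepsilon/4)$-frame at $\phi_{qp}(y)$. By Lemma 4(1), (6) and Lemma 2(2), there is then a bad pair $(qp,y')$ with
$$|y'-y|\le\frac{20\nu}{qp}.$$

Suppose $\mathcal K$ is not simplicial. Since $\Psi_1$ is constant, $\mathcal K_1$ is linearly isomorphic to $\mathcal K$, and Lemma 4(2) gives a bad pair $(1,y_0)$. By induction we obtain bad pairs $(q^k,y_k)$ with $|y_k-y_{k-1}|\le20\nu q^{-k}$. So the $y_k$ converge.

By Lemma 3(2), $\mathcal K_{q^k,y_k}$ is eventually $s$-close to a normalized simplicial cone. That cone has a $0$-frame at $e$, so $(q^k,y_k)$ is not bad. This is a contradiction. □

The next two theorems drop the associativity assumption.

**Theorem 4.** *A proper polyhedral cone with a Jordan barrier of class $C^3$ is simplicial. In particular, for $n\ge3$ neither $\mathcal I^n$ nor $\mathcal C_1^n$ has such a barrier.*

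**Proof.** See Appendix A.1. □

**Theorem 5.** *A proper cone has a Jordan barrier of class $C^5$ if and only if it is symmetric.*

**Proof.** See Appendix A.2. □

## 6. Conclusions

The infinity norm cone has a spectral calculus in which the negative gradient of a barrier is an inverse and the Hessian is the quadratic representation of that inverse. The calculus is assembled from one copy of the algebra $\mathbb R^n$ for each flag. Theorem 4 shows that for $n\ge3$ the resulting barrier has no Jordan counterpart of class $C^3$.

For the stochastic programs of [1] with $K$ scenarios, Theorem 2 gives a Jordan barrier with parameter $(4n-6)+K(4m-6)$ on $\mathcal I^n\times(\mathcal I^m)^K$ and on its dual. This has the same order as the parameter in [1], and we claim no better iteration bound.

We have not determined which polyhedral cones have Jordan barriers, or the least parameter of a Jordan barrier on $\mathcal I^n$. We also do not know whether $C^3$ suffices in Theorem 5.

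## Appendix A: Proofs for nonassociative barriers

We use the following facts from [7, Chapters II–V].

- A Euclidean Jordan algebra is an orthogonal sum of simple ideals, whose units span its center.
- There are finitely many simple types of each dimension.
- On a simple algebra, a symmetric bilinear form with $\beta(u\circ v,z)=\beta(u,v\circ z)$ is a multiple of the trace form.
- The operators $[L_u,L_v]$ are derivations.
- If $u$ has eigenvalues $\lambda_i$, then $L_u$ acts on the Peirce spaces by the scalars $(\lambda_i+\lambda_j)/2$.

The algebras of a $C^3$ Jordan barrier are Euclidean, since each $L_u$ is self-adjoint for $g$.

**Lemma 5.** *For a Jordan barrier of class $C^k$, $k\ge3$, the simple ideals form subbundles of class $C^{k-3}$ over $\Omega$. In particular, their number is constant.*

**Proof.** Let $c$ be a central idempotent at some point. Then $L_c$ has eigenvalues in $\{0,1\}$, so $I-2L_c$ is invertible. By the implicit function theorem, $c$ extends uniquely to a local $C^{k-3}$ field of idempotents. By continuity the eigenvalue $\frac12$ does not appear, so the field stays central.

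Extend the units of the simple ideals in this way. By uniqueness, their pairwise products remain zero and their sum remains the unit. The center is the kernel of a continuously varying linear map, so its dimension cannot increase nearby. Hence the extended ideals remain simple. The bundles are global because $\Omega$ is simply connected. □

### A.1. The polyhedral case

We compare two estimates of volume growth. The lower estimate adapts an argument of Avez [2].

**Proof of Theorem 4.** By Theorem 3, it suffices to show that the barrier is associative. Suppose it is not. By Lemma 5, the algebra at every point then has a simple ideal of dimension greater than one.

*Curvature.* For orthonormal $u,v$, the tensor $R(u,v)=-[L_u,L_v]$ has sectional value $-g((L_{u\circ u}-L_u^2)v,v)$. The operator $L_{u\circ u}-L_u^2$ has eigenvalues of the form $(\lambda_i-\lambda_j)^2/4$, so by (3) these values lie in $[-1,0]$.

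On each simple ideal, $g$ is the trace form times a factor of at most $\nu$. Ideals of dimension greater than one have negative scalar curvature, and they have finitely many types. So the scalar curvature of $R$ is at most $-\kappa$ for a constant $\kappa>0$.

*Upper bound on volume.* Let the linear forms $a_k$ define the facets, so that $|h|_x=\max_k|a_k(h)|/a_k(x)$. By (5), each $\ln a_k$ is 1-Lipschitz and $g\le\nu^2\sum_k(d\ln a_k)^2$. By the Cauchy–Binet formula, the volume density is at most $\nu^n$ times the sum of the absolute Jacobians of the maps $(\ln a_k)_{k\in I}$ with $|I|=n$. Each of these maps is injective or has zero Jacobian. Therefore every ball of radius $r$ has volume at most $Cr^n$.

*Smoothing.* Fix a large $t_0$, and then a small $\varepsilon>0$. By Whitney's approximation theorem, we can approximate $F$ in the strong $C^3$ topology by a smooth function. Curvature depends only on derivatives up to order three. So we may assume that the new Hessian metric lies between $g/2$ and $2g$, has sectional curvatures in $[-2,\varepsilon]$, and has scalar curvature at most $-\kappa/2$. We work with this complete metric from now on. It obeys the same volume bound, with a constant independent of $t_0$ and $\varepsilon$.

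*Injectivity.* Suppose two geodesics from $x$ of length at most $t_0+1$ have the same endpoint. They lie in the convex set $\{x':x/r\preceq x'\preceq rx\}$ with $r=\exp(2t_0+2)$. By (5), the linear homotopy between them consists of curves whose lengths are bounded in terms of $t_0$ and $\nu$.

If $\pi/\sqrt\varepsilon$ exceeds this bound, the homotopy lifts through $\exp_x$, as in Klingenberg's lemma [5]. The two geodesics then coincide. Thus $\exp_x$ is a diffeomorphism on the ball of radius $t_0+1$, for every $x$.

*Lower bound on volume.* Along the geodesic $\gamma_v$ with unit initial velocity $v$, let $S(t)$ be the shape operator of the distance sphere and $J(v,t)$ the volume density. Rauch comparison gives $0\le S\le2I$ for $1\le t\le t_0+1$, and it bounds $J(v,1)$ from below. Moreover,
$$(\ln J)'=\operatorname{tr}S\ge\tfrac12\operatorname{tr}S^2=\tfrac12\big(-\operatorname{Ric}(\gamma_v')-(\operatorname{tr}S)'\big).$$
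Hence, for $t_0\le t\le t_0+1$,
$$\ln J(v,t)\ge-\tfrac12\int_1^{t_0}\operatorname{Ric}(\gamma_v'(\tau))\,d\tau-C_n.\tag{A1}$$

Polynomial growth gives a ball whose $t_0$-neighborhood has at most $1+\varepsilon$ times its volume. Let $W$ be the set of unit vectors based in this ball. The mean of $-\operatorname{Ric}$ over $W$ is at least $\kappa/(2n)$.

The geodesic flow preserves Liouville measure, so up to time $t_0$ it moves at most a fraction $\varepsilon$ of $W$ outside $W$. Since $|\operatorname{Ric}|\le2n$, the mean of $-\operatorname{Ric}(\gamma_v'(\tau))$ over $W$ is at least $\kappa/(4n)$ for all $\tau\le t_0$, once $\varepsilon$ is small.

By (A1) and Jensen's inequality, some ball of radius $t_0+1$ has volume at least $C_n'\exp(\kappa(t_0-1)/(8n))$. For large $t_0$ this contradicts the upper bound. □

### A.2. The general case

We split off each nonassociative ideal by the Riccati argument familiar from semi-symmetric spaces [18]. We then apply a Bochner identity of Calabi's type [4].

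For $F\in C^5$, put $T=-\frac12F'''$ and $N=\nabla T$. The tensor $N$ is symmetric in all four arguments, as formula (2) of [11] shows. We abbreviate $u\circ v$ to $uv$.

**Lemma 6.** *For a $C^5$ Jordan barrier, each bundle $\mathcal A$ of simple ideals of dimension greater than one is $\nabla$-parallel.*

**Proof.** Let $c$ be the unit of $\mathcal A$, and let $\mathcal B=\mathcal A^\perp$. For a section $v$ of $\mathcal A$, let $h(u,v)$ be the $\mathcal B$-component of $\nabla_uv$. We must show that $h=0$.

Since $\mathcal A$ and $\mathcal B$ are ideals, for $v,v'\in\mathcal A$, $z,z'\in\mathcal B$ and any $u$ we have
$$N(u,v,v',z)=g(h(u,vv'),z),\qquad N(u,z,z',v)=-g(h(u,v),zz').$$
By the first identity, $h(u,vv')$ is symmetric in $u,v,v'\in\mathcal A$. So on $\mathcal A$ we have $h(u,v)=h(c,uv)=h(v,u)$ and $h(u,vv')=h(uv,v')$. Simplicity gives a section $\eta$ of $\mathcal B$ with
$$h(u,v)=g(u,v)\eta\qquad(u,v\in\mathcal A).\tag{A2}$$
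The two identities together give
$$g(h(z,v),z')=N(z,v,c,z')=N(v,z,z',c)=-g(v,c)\,g(\eta,zz').\tag{A3}$$
It therefore suffices to prove that $\eta=0$.

Let $\mathcal V=\{v\in\mathcal A:g(v,c)=0\}\ne0$, so that $\mathcal V^\perp=\mathcal B+\mathbb Rx$. Define $\zeta\in\mathcal V^\perp$ by $g(\zeta,x)=0$ and $g(\zeta,z)=g(\eta,z)$ for $z\in\mathcal B$. From (A2), (A3) and $\nabla x=0$ we get
$$g(\nabla_uv,\xi)=g(u,v)\,g(\zeta,\xi)\tag{A4}$$
for all $u$, all sections $v$ of $\mathcal V$ and all $\xi\in\mathcal V^\perp$. Taking $u\in\mathcal V^\perp$ shows that $\mathcal V^\perp$ is totally geodesic.

Let $\gamma:\mathbb R\to\Omega$ be a geodesic tangent to $\mathcal V^\perp$, and put $\rho=g(\zeta,\gamma')$. Locally, extend $\gamma'$ to a section $\xi$ of $\mathcal V^\perp$, and take a unit section $v$ of $\mathcal V$. Then $\nabla_\xi v$ is a section of $\mathcal V$ orthogonal to $v$, and $g([\xi,v],v)=\rho$ along $\gamma$. Applying (A4) to each term gives
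$$g(R(\xi,v)v,\xi)=g(\nabla_\xi\nabla_vv,\xi)-g(\nabla_v\nabla_\xi v,\xi)-g(\nabla_{[\xi,v]}v,\xi)=\rho'-0-\rho^2.$$
The left side vanishes because $L_\xi$ commutes with $L_v$. The only solution of $\rho'=\rho^2$ on all of $\mathbb R$ is zero. Hence $\zeta=0$, and so $\eta=0$. □

**Proof of Theorem 5.** On a symmetric cone, the product (1) of $-\ln\det$ at the unit is the given Jordan product. The linear automorphisms act transitively and change this barrier by constants, so it is Jordan.

Conversely, let $F$ be a $C^5$ Jordan barrier, and let $\mathcal A$ and $\mathcal B$ be as in Lemma 6. Both are preserved by $\nabla$ and by every $L_u$, hence by $D=\nabla+L$. So they are constant subspaces of $\mathbb R^n$.

The mixed second derivatives of $F$ vanish. Thus $F=F_1+F_2$, where $F_i$ is defined on the corresponding projection $\Omega_i$ of the convex set $\Omega$. Since $F\to\infty$ at $\partial\Omega$, we have $\Omega=\Omega_1\times\Omega_2$. Each $F_i$ is a Jordan barrier. In particular, it is logarithmically homogeneous, because the two terms in $F_1'(x_1)[x_1]+F_2'(x_2)[x_2]=-\nu$ must each be constant.

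Repeating this splitting leaves factors with simple algebras and at most one associative factor. The associative factor is simplicial by Theorem 3. So we may assume that all the algebras are simple.

Each $R(u,v)$ is a skew derivation, so it annihilates $T$. By the Ricci identity, $\nabla^2T$ is then symmetric in all five arguments. The trace of $T$ is the form $u\mapsto\operatorname{tr}L_u=(n/\nu)g(x,u)$, which is parallel. Hence $\Delta T=0$.

The continuous function $|T|^2$ is determined by $\nu$ and the type of the algebra. It takes finitely many values, so it is constant. Therefore
$$0=\tfrac12\Delta|T|^2=|\nabla T|^2.$$

By [11, Corollary 3.8 and Lemma 5.6], a logarithmically homogeneous function with positive definite Hessian and $\nabla T=0$ is analytic. It also coincides near a point with a positive multiple of $-\ln\det$ of the algebra at that point, up to a constant. These two functions then agree on the convex intersection of their domains. Each tends to infinity at the boundary of its own domain, so the domains are equal. Thus the cone is symmetric. □
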